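# The Worst-Case Information Loss of Finite Chirp Libraries in Adaptive Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning schemes for waveform-agile tracking seek the best policy over a finite waveform library. The library is often designed by a one-step Gaussian criterion, under which only the two extreme linear FM chirps are worth keeping. This paper determines what a finite library gives up when the target may be any finite-state Markov process that does not react to the radar. We use the standard Gaussian measurement model for chirps with a common envelope, a common SNR and compression ratio at most about $L$, and we score policies by long-run mutual information. As $L\to\infty$, every finite library, however dense, has a target on which its best policy falls $(1-o(1))\log\log L$ nats per pulse short of the best policy over all sweep rates. This is tight. Random hopping among $2L+1$ equally spaced chirps, with no feedback and no target model, is within $\log\log L+O(1)$ nats per pulse of every adaptive policy on every target. A library with any fixed set of two or more relative sweep rates has worst-case loss $(\frac12+o(1))\log L$, although the two extreme chirps lose nothing on Gaussian targets. The main lower bound combines a Besicovitch set construction with secret-key agreement.

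## I. Introduction and Prior Work

### A. Waveform Libraries for Agile Tracking

A waveform-agile radar is designed in two stages. A finite library is fixed offline, and a policy then chooses from it online. Thornton, Buehrer, Dhillon and Martone [1] address the second stage. They model the target as a finite-state Markov process of unknown order and propose a context-tree scheme that aims at the optimal long-run average cost.

That optimum is taken over the library. For the first stage, [1, Sec. VI] recommends a small library and recalls that all but the two extreme linear FM chirps can be discarded. This raises two questions about how far such a scheme can be improved.

1. How much can be lost by fixing a finite library before the target's behavior is known?
2. How much can any selection scheme gain over a radar that does not adapt?

We show that, for chirps under the mutual information criterion, both questions have the same answer to first order.

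### B. Information-Theoretic Library Design

Bell [2] studied waveform design by mutual information, and Kershaw and Evans [3] built the waveform-dependent Cramér-Rao covariance into a Kalman tracker. The closest work to ours is that of Howard, Suvorova, Moran, Cochran and coauthors [4]–[6]. They rate a library by the expected maximum of $\log\det(\mathbf I+\mathbf R_w^{-1}\mathbf P)$ over its waveforms $w$, where $\mathbf R_w$ is the measurement covariance and $\mathbf P$ is the predicted target covariance. The two-chirp result is theirs.

This criterion looks one step ahead and describes the target only by a covariance. Recent work on sequential transmit design also uses Cramér-Rao criteria [7], [8]. Limits on adaptivity are known for sparse estimation [9], which is a different measurement problem. We know of no earlier bound on the long-run loss of a chirp library for non-Gaussian targets.

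### C. Projections and Key Agreement

A chirp measures one projection of the delay-Doppler plane precisely, so several ideas from projection theory apply. Our upper bound is a sequential, entropic form of Kaufman's energy method [10] and the dimension profiles of Falconer and Howroyd [11]. One of our constellations is Sawyer's digit construction of a Besicovitch set, as presented in [12]. Section V adapts the lattice examples of [13] and the sets with small sums of dilates in [14]. Related arithmetic effects are known for interference channels [15].

To handle dense libraries we use Slepian-Wolf coding and privacy amplification, as in secret-key agreement [16]–[18]. The target's past motion acts as a key that determines which chirp is useful next.

### D. Contributions

All results concern the model of Section II, in which $L$ bounds the normalized sweep rate.

- Blind hopping among $2L+1$ chirps is within $\log\log L+C$ nats per pulse of every adaptive policy. This holds at every horizon and for every trajectory distribution (Theorem 1).
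- Every finite library loses at least $\log\log L-2\log\log\log L-C$ nats per pulse on some finite-state target, even when the target's law is known to the radar (Theorem 2).
- Any fixed set of at least two relative sweep rates has worst-case loss $(\frac12+o(1))\log L$ (Theorem 3). Adding finitely many fixed rates to the two extreme chirps therefore gives no first-order improvement.

The lower bounds use artificial targets with no kinematic constraints. The constants are not optimized, and the results are informative for large $L$.

### E. Notation

Logarithms are natural unless marked. We write $H$ for entropy, $I$ for mutual information, and $\mathbf X^T=(\mathbf X_1,\dots,\mathbf X_T)$. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $L\ge16$ is an integer.

## II. Problem Formulation

### A. System Model

The radar sends one linear FM pulse per step. All pulses have the same SNR and the same real envelope, with rms duration $\sigma_t$ and rms bandwidth $\sigma_f$. At sweep rate $c$, the Fisher information for delay and Doppler [1, Sec. II-B], [3] is proportional to
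$$\begin{pmatrix}\sigma_f^2+c^2\sigma_t^2& c\sigma_t^2\\ c\sigma_t^2&\sigma_t^2\end{pmatrix}.$$
Put $b=c\sigma_t/\sigma_f$. After rescaling the two axes, this matrix becomes
$$\mathbf J(b)=\mathbf A_b^{\top}\mathbf A_b,\qquad \mathbf A_b=\begin{pmatrix}1&0\\ b&1\end{pmatrix}.$$
The pulse bandwidth is $\sigma_f\sqrt{1+b^2}$, so the constraint $|b|\le L$ limits the compression ratio. Whitening a Gaussian measurement with covariance $\mathbf J(b)^{-1}$ gives the following model.

**Assumption 1.** If the target is at $\mathbf X_k=(\tau_k,\nu_k)$ and the radar uses $b_k\in[-L,L]$, it observes
$$\mathbf Y_k=\mathbf A_{b_k}\mathbf X_k+\mathbf N_k=(\tau_k,\ \nu_k+b_k\tau_k)+\mathbf N_k. \tag{1}$$
The $\mathbf N_k$ are independent standard Gaussian vectors. The trajectory, the noise and the radar's private randomness are mutually independent.

### B. Information Rate and Library Loss

**Definition 1 (Policy).** A policy $\mu$ on $\mathcal B\subseteq[-L,L]$ chooses $b_k\in\mathcal B$ as a function of $\mathcal F_{k-1}$, which consists of the private randomness and $\mathbf Y^{k-1}$. It may depend on the target's law. Its information is
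$$I_T(\mu)=I(\mathbf X^T;\mathcal F_T)=\sum_{k=1}^T I(\mathbf X_k;\mathbf Y_k\mid\mathcal F_{k-1}).$$

For a Gaussian target, each summand is half the expected log-determinant of Section I-B.

**Definition 2 (Library loss).** A *finite-state target* is a time-homogeneous Markov chain of finite order on a finite subset of $\mathbb R^2$. Define
$$\mathcal I(\mathcal B)=\limsup_{T\to\infty}\frac1T\sup_{\mu\text{ on }\mathcal B}I_T(\mu),\qquad \Lambda_L(\mathcal B)=\sup\big[\mathcal I([-L,L])-\mathcal I(\mathcal B)\big],$$
where the last supremum is over finite-state targets.

Suppose the trajectory consists of i.i.d. frames of length $T_0$. Data from earlier frames then act only as private randomness, so
$$\mathcal I(\mathcal B)=T_0^{-1}\sup_\mu I_{T_0}(\mu). \tag{2}$$
For i.i.d. positions, this is the supremum over $b\in\mathcal B$ of $i(b)=I(\mathbf X;\mathbf A_b\mathbf X+\mathbf N)$.

### C. Gaussian Targets

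The one-step result of [4], [5] extends to all horizons by an exchange argument.

**Proposition 1.** If $\mathbf X^T$ is jointly Gaussian, some policy on $\{-L,L\}$ maximizes $I_T$ over all policies on $[-L,L]$.

*Proof.* Posterior covariances depend only on the rates used. The information of an adaptive policy is therefore an average of the informations of fixed sequences.

Take a fixed sequence, and let $\mathbf P$ be the covariance of $\mathbf X_k$ given all measurements except $\mathbf Y_k$. The information depends on $b_k$ only through half the logarithm of
$$\det(\mathbf I+\mathbf P\mathbf J(b_k))=1+\operatorname{tr}(\mathbf P\mathbf J(b_k))+\det\mathbf P.$$
This is convex in $b_k$. Each rate can thus be moved in turn to an endpoint without loss. ∎

## III. Blind Chirp Hopping

We first bound the information of a radar that ignores its measurements.

**Lemma 1.** Let the $b_k$ be i.i.d. and chosen without feedback, and let $\tilde{\mathbf X}^T$ be an independent copy of $\mathbf X^T$. Put
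$$\psi(\Delta)=\mathbb E_b\,e^{-\|\mathbf A_b\Delta\|^2/4},\qquad \Phi=-\mathbb E_{\mathbf X}\log\mathbb E_{\tilde{\mathbf X}}\prod_{k=1}^T\psi(\mathbf X_k-\tilde{\mathbf X}_k).$$
Then $I_T\ge\Phi-T\log(e/2)$.

*Proof.* Let $\gamma$ be the noise density. We have $I_T=-\mathbb E\log p(\mathbf Y^T\mid b^T)-T\log(2\pi e)$, where
$$p(\mathbf Y^T\mid b^T)=\mathbb E_{\tilde{\mathbf X}}\prod_k\gamma(\mathbf Y_k-\mathbf A_{b_k}\tilde{\mathbf X}_k).$$
Condition on $\mathbf X^T$ and apply Jensen's inequality to the rates and the noise. The claim follows from $\mathbb E\,\gamma(\mathbf y+\mathbf N)=(4\pi)^{-1}e^{-\|\mathbf y\|^2/4}$. ∎

**Lemma 2.** Let $\mathbf X=(\tau,\nu)$ be a single random position.

(a) If $|\tau|\le1$ and $\nu+b\tau$ takes at most $M$ values, then $i(b)\le\log M+1$.

(b) If $\nu+b\tau$ is uniform on $M$ points at mutual distances at least one, then $i(b)>\log M-2$.

*Proof.* Given $\nu+b\tau$, the measurement carries at most $\frac12\log(1+\mathbb E\tau^2)$ further nats. This proves (a). For (b), apply Lemma 1 with a constant rate, and use $\sum_{j\in\mathbb Z}e^{-j^2/4}\le1+2\sqrt\pi$. ∎

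Let $\mu_{\rm hop}$ draw each $b_k$ independently and uniformly from $\mathcal B_L=\{-L,-L+1,\dots,L\}$.

**Theorem 1 (Near-optimality of hopping).** Under Assumption 1, for every $T$, every law of $\mathbf X^T$ and every policy $\mu$ on $[-L,L]$,
$$I_T(\mu)\le I_T(\mu_{\rm hop})+T(\log\log L+C).$$
In particular, $\Lambda_L(\mathcal B_L)\le\log\log L+C$.

*Proof.* Let $\psi$ and $\Phi$ be as in Lemma 1 for $\mu_{\rm hop}$. Define
$$\phi(y_1,y_2)=\frac{e^{-|y_1|-|y_2|/L}}{1+|y_2|}.$$
Then $\phi(\mathbf y+\mathbf y')\ge\phi(\mathbf y)\phi(\mathbf y')$, and $Z=\int\phi\le4(1+\log(1+L))$. We claim that
$$\psi(\Delta)\le C\phi(\mathbf A_b\Delta)\qquad\text{for all }\Delta\in\mathbb R^2\text{ and }|b|\le L. \tag{3}$$

Write $\Delta=(\tau,\nu)$ and $z=\nu+b\tau$. Then $\psi(\Delta)=e^{-\tau^2/4}p$, where $p$ is the average of $e^{-(\nu+b'\tau)^2/4}$ over $b'\in\mathcal B_L$.

Suppose first that $|z|>4L|\tau|$. Then $|\nu+b'\tau|\ge|z|/2$ for every $b'$. Hence $\psi(\Delta)\le e^{-\tau^2/4-z^2/16}$, which implies (3).

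Suppose next that $|z|\le4L|\tau|$. We may assume $\tau\ne0$, since otherwise $\Delta=0$. Comparing the sum with an integral gives $p\le(1+2\sqrt\pi/|\tau|)/(2L+1)$. Together with $p\le1$, this yields $(1+|z|)p\le9+2|\tau|$. Therefore
$$\frac{\psi(\Delta)}{\phi(\mathbf A_b\Delta)}\le(9+2|\tau|)\,e^{5|\tau|-\tau^2/4}\le C,$$
and (3) is proved.

By conditioning on the private randomness, we may take $\mu$ to be deterministic. If the noise had density $\phi/Z$, the measurements under $\mu$ would have density
$$Q(\mathbf y^T)=\mathbb E_{\tilde{\mathbf X}}\prod_k Z^{-1}\phi(\mathbf y_k-\mathbf A_{b_k}\tilde{\mathbf X}_k),\qquad b_k=b_k(\mathbf y^{k-1}).$$
Since $Q$ is a probability density, $I_T(\mu)\le-\mathbb E\log Q(\mathbf Y^T)-T\log(2\pi e)$. Whatever rates $\mu$ selects, (3) gives
$$\phi(\mathbf Y_k-\mathbf A_{b_k}\tilde{\mathbf X}_k)\ge C^{-1}\psi(\mathbf X_k-\tilde{\mathbf X}_k)\,\phi(\mathbf N_k).$$
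As $-\mathbb E\log\phi(\mathbf N_k)\le3$, we obtain $I_T(\mu)\le\Phi+T(\log Z+C)$. Lemma 1 completes the proof. ∎

**Remark 1.** Theorem 1 places no condition on the target's memory. It limits the information that any learning scheme, including a context-tree scheme of any depth, can gain over hopping.

## IV. A Lower Bound for Every Finite Library

A dense library is almost lossless for a single pulse. Indeed, $\mathbf J(b')\succeq e^{-|b-b'|}\mathbf J(b)$, and by the I-MMSE identity [19] the information grows by at most one nat per unit of log SNR. Hence $i(b')\ge i(b)-|b-b'|$.

Over many pulses, however, a small deficit can prevent the radar from decoding the target's motion. If that motion determines which chirp is needed next, the deficit grows and then sustains itself.

### A. Two Constellations

**Definition 3 (Keyed constellation).** A keyed constellation consists of finite sets $\mathcal S$ of symbols and $\mathcal K$ of keys, positions $\mathbf x(s,\kappa)\in\mathbb R^2$, and rates $\beta(\kappa)\in[-L,L]$. For $S$ uniform on $\mathcal S$, let
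$$\mathsf H(\kappa,b)=H\big(S\mid\mathbf A_b\mathbf x(S,\kappa)+\mathbf N\big).$$
The constellation *separates* $\mathcal B$ at levels $h_0<h_1$ if
$$\mathsf H(\kappa,\beta(\kappa))<h_0\quad\text{for all }\kappa,\qquad \frac1{|\mathcal K|}\sum_\kappa\mathsf H(\kappa,b)>h_1\quad\text{for all }b\in\mathcal B.$$

The first constellation gives a large advantage to a radar that knows the key.

**Lemma 3.** Let $K\ge2$ be an integer and $q=\lfloor\frac12\log_2(L/(6K))\rfloor$. Suppose that $q\ge1$ and
$$h_1=(1-1/K)\log\frac q{9K}>2.$$
Then a constellation with $K$ keys separates $[-L,L]$ at levels $2$ and $h_1$.

*Proof.* Let $\mathcal S=\{0,1\}^{2q}$ and $\alpha_i=(2i-3q)/q$. Put
$$u(s)=\sum_{i=1}^{2q}s_i2^i,\qquad v(s)=\sum_{i=1}^{2q}\alpha_is_i2^i.$$
For $\kappa=1,\dots,K$, let $\beta(\kappa)=-L+2L\kappa/K$, and place symbol $s$ at
$$\tau=Kv(s)/L,\qquad \nu=u(s)-\beta(\kappa)\tau.$$
Since $|v|\le6\cdot4^q$, we have $|\tau|\le1$. At rate $b$,
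$$\nu+b\tau=\sum_is_i2^i(1+\theta\alpha_i),\qquad\theta=(b-\beta(\kappa))K/L,\qquad|\theta|\le2K.$$
If $b=\beta(\kappa)$, these values are distinct integers. Lemma 2(b) then gives $\mathsf H(\kappa,b)<2$.

Now suppose $|\theta|\ge1$. The numbers $\alpha_q,\dots,\alpha_{2q}$ run from $-1$ to $1$ in steps of $2/q$. Choose $j\in\{q,\dots,2q\}$ with $|\alpha_j+1/\theta|\le1/q$. Then
$$\sum_{i\le j}2^i|1+\theta\alpha_i|\le\frac{2K2^j}q\sum_{l\ge0}(2l+1)2^{-l}=\frac{12K2^j}q.$$
Given the digits above $j$, the value $\nu+b\tau$ therefore lies in an interval of this length. The Gaussian capacity bound, applied to both coordinates, gives
$$\mathsf H(\kappa,b)\ge j\log2-\tfrac12\log2-\tfrac12\log\Big(1+\frac{36K^24^j}{q^2}\Big)>\log\frac q{9K}.$$
The last step uses $2^j\ge q$. For each $b$, at most one key has $|\theta|<1$, so averaging over keys proves the lemma. ∎

The second constellation needs no key and gives an advantage that is positive but may be very small.

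**Lemma 4.** For each finite library $\mathcal B=\{b_1,\dots,b_m\}$ and each $b_0\in[-L,L]\setminus\mathcal B$, a constellation with one key and rate $\beta=b_0$ separates $\mathcal B$ at some levels $h_0'<h_1'$.

*Proof.* Use the $2m$ points $(Gj,0)\pm d(1,-b_j)$, for $j=1,\dots,m$. As $G\to\infty$, the index $j$ can be read from the first coordinate with vanishing error. The equivocation at rate $b$ then tends to
$$\frac1m\sum_{j=1}^m\varepsilon\Big(d\sqrt{1+(b-b_j)^2}\Big),$$
where $\varepsilon(z)$ is the equivocation of a uniform sign observed as $\pm z$ in unit Gaussian noise.

The quantity $\varepsilon(z)$ lies between the error probability of that sign and the binary entropy of the error probability. Thus $\log\varepsilon(z)\sim-z^2/2$ as $z\to\infty$.

For $b\in\mathcal B$, the limit is at least $\varepsilon(d)/m$. For $b=b_0$, it is at most $\varepsilon(d\sqrt{1+\eta^2})$, where $\eta>0$ is the distance from $b_0$ to $\mathcal B$. The second bound is smaller for large $d$. Fix such a $d$ and take $G$ large. ∎

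### B. Passing a Key Between Blocks

Fix a constellation that separates a finite library $\mathcal B$ at levels $h_0<h_1$. A *block* of length $t$ with key $\boldsymbol\kappa\in\mathcal K^t$ is generated as follows.

Draw $\mathbf S$ uniformly from $\mathcal S^t$. Draw uniformly random functions
$$f:\mathcal S^t\to\{1,\dots,\lceil e^{th_0}\rceil\},\qquad g:\mathcal S^t\to\mathcal G,$$
where $\mathcal G$ is a finite set with $\log|\mathcal G|\le t(h_1-h_0)$. These three draws are independent of each other and of the past. The target visits $\mathbf x(S_k,\kappa_k)$ for $k=1,\dots,t$. The *label* $(f,g,f(\mathbf S))$ is announced with the last measurement.

Call a finite random variable *$\delta$-secret from $\mathcal F$* if its joint law with $\mathcal F$ is within total variation $\delta$ of the law in which it is uniform and independent of $\mathcal F$.

**Lemma 5.** The following hold as $t\to\infty$, uniformly over keys and policies.

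(a) A radar that knows $\boldsymbol\kappa$ and uses the rates $\beta(\kappa_k)$ recovers $\mathbf S$ with probability $1-o(1)$.

(b) Suppose $\boldsymbol\kappa$ is $\delta$-secret from the radar's earlier data $\mathcal F$, and the radar uses a policy on $\mathcal B$. Let $\mathcal F'$ consist of $\mathcal F$, the block's measurements, its label and $\boldsymbol\kappa$. Then $g(\mathbf S)$ is $(2\delta+o(1))$-secret from $\mathcal F'$, and
$$H(\mathbf S\mid\mathcal F',g(\mathbf S))\ge t(h_1-h_0)-\log|\mathcal G|-\delta t\log|\mathcal S|-1. \tag{4}$$

*Proof.* Choose $\epsilon>0$ so that both inequalities of Definition 3 hold with margin $2\epsilon$. Given the earlier data, the key and the measurements, the posterior of $\mathbf S$ is
$$p(\mathbf s)=\prod_kp(s_k\mid\kappa_k,b_k,\mathbf Y_k).$$
Put $\iota_k=-\log p(S_k\mid\kappa_k,b_k,\mathbf Y_k)$. Given $\kappa_k$, $b_k$ and all earlier steps, $\iota_k$ has mean $\mathsf H(\kappa_k,b_k)$ and a bounded second moment.

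(a) By Chebyshev's inequality, $p(\mathbf S)\ge e^{-t(h_0-\epsilon)}$ with probability $1-o(1)$. At most $e^{t(h_0-\epsilon)}$ sequences satisfy this inequality. The probability that a wrong one shares the value $f(\mathbf S)$ is at most $e^{-t\epsilon}$.

(b) Suppose first that $\delta=0$. Then $\kappa_k$ is uniform and independent of $b_k$ and of the earlier steps. The conditional mean of $\iota_k$ given those steps is therefore at least $h_1+2\epsilon$. Chebyshev's inequality for martingale differences gives
$$p(\mathbf S)\le\xi:=e^{-t(h_1+\epsilon)}$$
with probability $1-o(1)$.

The pair $(f,g)$ is a uniformly random function into a set of size $R\le2e^{th_1}$. Fix $p$ and consider the sequences with $p(\mathbf s)\le\xi$. The mass that they place in any one bin has variance at most $\xi/R$. The expected total variation distance between the image of $p$ and the uniform law is thus at most
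$$p\{\mathbf s:p(\mathbf s)>\xi\}+\tfrac12\sqrt{R\xi}.$$
This has expectation $o(1)$, so $g(\mathbf S)$ is $o(1)$-secret from $\mathcal F'$. For general $\delta$, all joint laws change by at most $\delta$, which adds at most $2\delta$.

Before the label and $g(\mathbf S)$ are revealed, the equivocation of $\mathbf S$ is $\mathbb E\sum_k\mathsf H(\kappa_k,b_k)$. The sum lies in $[0,t\log|\mathcal S|]$, so its expectation is at least $th_1-\delta t\log|\mathcal S|$. Revealing the label and $g(\mathbf S)$ removes at most $\log R\le th_0+\log|\mathcal G|+1$. This proves (4). ∎

### C. Asymptotic Analysis

**Theorem 2 (Loss of every finite library).** Under Assumption 1, every nonempty finite $\mathcal B\subset[-L,L]$ satisfies
$$\Lambda_L(\mathcal B)\ge\log\log L-2\log\log\log L-C.$$
Consequently, as $L\to\infty$,
$$\inf_{\mathcal B\text{ finite}}\Lambda_L(\mathcal B)=(1+o(1))\log\log L.$$

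*Proof.* Apply Lemma 3 with $K=\lceil\log\log L\rceil$. Since $\log q\le K$,
$$h_1-2-\log K\ge\log\log L-2\log\log\log L-C. \tag{5}$$
We may assume that $L$ is large enough for the left side to be positive. Smaller values of $L$ are covered by increasing $C$.

*The target.* Fix an integer $B\ge1$ and let $n$ be large. A frame consists of blocks $0,1,\dots,B$. Block $0$ uses the constellation of Lemma 4 and has length
$$t_0=\lceil n\log K/(h_1'-h_0')\rceil.$$
Each later block uses the constellation of Lemma 3 and has length $n$. In every block, $\mathcal G=\{1,\dots,K\}^n$, and $g(\mathbf S)$ is the key of the next block. Both kinds of block satisfy the size condition on $\mathcal G$.

The target announces labels through its position. At each step, form the pair consisting of the step's place in the frame and the label due at that step, if any. Number the finitely many possible pairs, and add $G'$ times this number to the delay. We take $G'$ large after choosing $n$.

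Repeat frames independently. Each position determines its place in the frame, so this is a finite-state target of order at most $T_0=t_0+Bn$.

Let $\Omega$ collect all symbols and functions drawn in one frame. Every policy satisfies
$$I_{T_0}(\mu)=H(\Omega)-H(\Omega\mid\mathcal F_{T_0}).$$
It is therefore enough to compare equivocations.

*The unrestricted radar.* This radar reads the labels from the first measurement coordinate and removes the shifts. It uses $b_0$ in block $0$, decodes that block, and computes the next key. It then continues block by block.

By Lemma 5(a), all symbols are recovered with probability $1-o(1)$ as $n\to\infty$. Their total log-cardinality is $O(n)$. For fixed $n$, the equivocation of the labels tends to zero as $G'\to\infty$. Fano's inequality thus gives $H(\Omega\mid\mathcal F_{T_0})=o(n)$.

*A radar restricted to $\mathcal B$.* Fix any policy on $\mathcal B$. At the end of each block, add that block's label and key to the radar's data. This can only reduce the final equivocation, and it allows the shifts to be removed.

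The key of block $0$ is constant, so Lemma 5(b) applies there with $\delta=0$. By induction, each later key is $o(1)$-secret from the data available before its block.

Let $\mathcal V_i$ consist of the enlarged data after block $i$ together with $g(\mathbf S_i)$, where $\mathbf S_i$ is that block's symbol sequence. The variables $\mathcal V_i$ are nested, and $(\mathbf S_i,\mathcal V_i)$ is generated from $\mathcal V_{i-1}$ and fresh randomness. Hence
$$H(\mathbf S_i\mid\mathcal V_B,\mathbf S_0,\dots,\mathbf S_{i-1})=H(\mathbf S_i\mid\mathcal V_i).$$
The chain rule and (4) now give, uniformly over policies,
$$H(\Omega\mid\mathcal F_{T_0})\ge\sum_{i=1}^BH(\mathbf S_i\mid\mathcal V_i)\ge Bn(h_1-2-\log K)-o(n).$$

Apply (2), let $n\to\infty$, and then let $B\to\infty$. Since $t_0/n$ does not depend on $B$, we obtain $\Lambda_L(\mathcal B)\ge h_1-2-\log K$. Inequality (5) gives the first claim, and Theorem 1 gives the second. ∎

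**Remark 2.** If $\mathcal B$ contains the $K$ rates of Lemma 3, the unrestricted radar uses only one rate outside $\mathcal B$. Adding one chirp, arbitrarily close to an existing one, can therefore raise the optimal information rate by $(1-o(1))\log\log L$. The order of the target depends on the library and on this chirp.

**Remark 3.** Theorem 1 is also tight to first order within the library $\mathcal B_L$. Take i.i.d. positions from Lemma 3, with $K=\lceil\log\log L\rceil$ and the key fixed at $\kappa=K$. At most a fraction $1/K$ of the rates in $\mathcal B_L$ have $|\theta|<1$. The rate $b=L$ thus gains at least $h_1-2=(1-o(1))\log\log L$ over hopping.

## V. Small Waveform Libraries

Small libraries lose much more than $\log\log L$, even on targets without memory.

**Theorem 3 (Fixed relative sweep rates).** Fix a finite set $\mathcal R\subset[-1,1]$ with at least two elements. Under Assumption 1, as $L\to\infty$,
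$$\Lambda_L(L\mathcal R)=\big(\tfrac12+o(1)\big)\log L.$$
The lower bound holds already for i.i.d. targets.

*Proof of the lower bound.* Fix $\epsilon>0$. We first find a finite set $\mathcal A\subset\mathbb R$, with at least two elements, such that
$$|\mathcal A+r\mathcal A|\le|\mathcal A|^{1+\epsilon}\qquad\text{for all }r\in\mathcal R. \tag{6}$$

Let $\Gamma_k$ be the additive group generated by the monomials of degree at most $k$ in the elements of $\mathcal R$. It is free abelian, and its rank satisfies $1\le\rho_k\le(k+1)^{|\mathcal R|}$. Some $k$ therefore has $\rho_{k+1}<(1+\epsilon)\rho_k$.

Let $\mathcal A$ consist of the combinations of a basis of $\Gamma_k$ with coefficients in $\{0,\dots,w-1\}$. Then $|\mathcal A|=w^{\rho_k}$, while $\mathcal A+r\mathcal A\subset\Gamma_{k+1}$ has $O(w^{\rho_{k+1}})$ elements. This gives (6) for large $w$.

Choose $r_0\in[-1,1]$ so that $(a,a')\mapsto a'+r_0a$ is injective on $\mathcal A^2$. Let $\delta>0$ be the least distance between its values, and let $a_*=\max_{a\in\mathcal A}|a|$. Put $n=\lfloor\log L/(2\log|\mathcal A|)\rfloor$. For weights $\lambda_i\in[0,L/(na_*)]$, define
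$$\tau=\frac1L\sum_{i=1}^n\lambda_ia_i,\qquad\nu=\sum_{i=1}^n\lambda_ia_i',$$
where all $a_i,a_i'$ are independent and uniform on $\mathcal A$. Then $|\tau|\le1$.

For $r\in\mathcal R$, the variable $\nu+Lr\tau$ takes at most $|\mathcal A|^{(1+\epsilon)n}$ values. Lemma 2(a) gives $i(Lr)\le\frac{1+\epsilon}2\log L+1$.

Now draw the weights independently and uniformly, and compare two independent positions. Their coefficients all agree with probability at most $|\mathcal A|^2/L$. Otherwise, their values of $\nu+Lr_0\tau$ differ by $\sum_i\lambda_i\delta_i$, with some $|\delta_i|\ge\delta$. Averaging over that weight gives
$$\mathbb E\,e^{-(\sum_i\lambda_i\delta_i)^2/4}\le\frac{2\sqrt\pi\,na_*}{L\delta}.$$
For some fixed weights, Lemma 1 and Jensen's inequality therefore yield $i(Lr_0)\ge\log L-\log\log L-O(1)$. Subtract the bound on $i(Lr)$, let $L\to\infty$, and then let $\epsilon\to0$.

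*Proof of the upper bound.* Fix distinct $r,r'\in\mathcal R$, on which the implied constants may depend. Write $\mathbf X$ for the trajectory and $\mathcal F$ for the data of an arbitrary policy. Introduce three more measurement sequences, each with its own independent standard Gaussian noise:

- $\mathbf V$, taken at rate $Lr$;
- $\mathbf V'$, taken at rate $Lr'$;
- $\mathbf W$, a coarse measurement of $(\tau_k,\nu_k/L)$.

Let $\mathbf U$ be the data of the radar that chooses between $\mathbf V_k$ and $\mathbf V'_k$ by independent fair coins.

Suppose the noiseless value of a unit-variance Gaussian observation can be estimated from what is already known, with mean square error $\sigma^2$. That observation then contributes at most $\frac12\log(1+\sigma^2)$ to the chain rule. We use this fact three times.

First, $\mathbf U_k$ gives $\tau_k$ and $\nu_k/L$ with rms error $O(1)$. Second, $\mathbf W_k$ gives $\tau_k$ and $\nu_k+b\tau_k$ with rms errors $O(1)$ and $O(L)$. Third, $\mathbf V_k$ and $\mathbf V'_k$ give both with rms error $O(1)$, because $\nu_k+b\tau_k$ is a combination of the two measured projections with bounded coefficients. In each case the error is bounded, uniformly in $b$, by a multiple of the auxiliary noise magnitudes. The estimates thus remain valid for adaptively chosen rates, and
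$$I(\mathbf X;\mathbf W\mid\mathbf U)=O(T), \tag{7}$$
$$I(\mathbf X;\mathcal F\mid\mathbf W)\le T\log L+O(T), \tag{8}$$
$$I(\mathbf X;\mathcal F\mid\mathbf W)\le I(\mathbf X;\mathbf V,\mathbf V'\mid\mathbf W)+O(T). \tag{9}$$

Given the coins and $\mathbf X$, the chosen and unchosen measurements are independent. Flipping every coin exchanges them. Hence
$$I(\mathbf X;\mathbf V,\mathbf V'\mid\mathbf W)\le2I(\mathbf X;\mathbf U\mid\mathbf W).$$
Average (8) and (9), add $I(\mathbf X;\mathbf W)$, and apply (7). This gives
$$I(\mathbf X;\mathcal F)\le I(\mathbf X;\mathbf U,\mathbf W)+\tfrac T2\log L+O(T)\le I(\mathbf X;\mathbf U)+\tfrac T2\log L+O(T),$$
which proves the upper bound. ∎

The next bounds allow the library to change with $L$.

**Proposition 2.** Under Assumption 1, for $1\le m\le L$:

(a) Every library of $m$ chirps has $\Lambda_L\ge\frac1m\log L-C$.

(b) The equally spaced library $\{jL/m:|j|\le m\}$ has $\Lambda_L\ge\frac12\log(L/m)-C$.

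*Proof.* Both targets are i.i.d.

(a) Choose $b_0\in[-L,L]$ at distance at least $L/m$ from the library $\{b_1,\dots,b_m\}$. Let $n=\lfloor(L/m)^{1/m}\rfloor$ and
$$\mathbf X=\sum_{j=1}^ma_jn^{j-1}\frac{(1,-b_j)}{b_0-b_j},$$
with the $a_j$ independent and uniform on $\{0,\dots,n-1\}$. Then $|\tau|\le1$, and $\nu+b_0\tau$ is uniform on $n^m$ integers. The value $\nu+b_j\tau$ does not depend on $a_j$. Lemma 2 gives a loss of at least $\log n-3$.

(b) Let $n=\lfloor\sqrt{L/m}\rfloor$, $\tau=a/n$ and $\nu=a'L/(mn)$. Here $a$ and $a'$ are independent and uniform on $\{0,\dots,n-1\}$ and $\{0,\dots,mn-1\}$, respectively. At a library rate, $\nu+b\tau$ takes at most $3mn$ values. At $b=n$, it takes $mn^2$ values at mutual distances at least one. Lemma 2 gives a loss of at least $\log n-C$. ∎

## VI. Conclusion and Future Directions

For the Gaussian chirp measurement model and non-reactive finite-state targets, the smallest worst-case information loss of a finite library is $(1+o(1))\log\log L$ nats per pulse. Blind hopping attains it. Optimality over a finite library, the goal in [1], therefore does not imply a bounded gap to the optimum over all chirps. Pruning to two chirps costs nothing for Gaussian targets, but costs $(\frac12+o(1))\log L$ on the worst finite-state target.

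The size of the smallest library with loss $(1+o(1))\log\log L$ remains open. Theorem 1 and Proposition 2 place it between $(1-o(1))\log L/\log\log L$ and $2L+1$. Among equally spaced libraries, at least $L/(\log L)^{2+o(1)}$ chirps are needed.

Our bounds do not cover mean square error, reactive interference or ambiguity sidelobes, where adaptation may be worth more. It would also be useful to know how much of the loss remains under limits on target speed and acceleration.
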